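# On Adversarial Policy Switching That No Takeover Can Improve

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a large Markov game can act by switching among $n$ scripted policies, using a simulator to compare them against $m$ possible opponents. The usual goal is to match the worst-case cost of the best fixed policy, which can be done by never switching. We ask for more: that the worst-case cost cannot be lowered by interrupting the agent, at a moment chosen during play, and handing the rest of the game to one script. We call such an agent *stable*. Our first contribution is to show that every game has a prior over opponents under which greedy Bayesian switching is stable. Our second is to show that finding an approximately stable rule that reads only the simulated cost matrices, as minimax and monotone switching do, requires $2^{\Omega(m)}$ simulator calls. Our final contribution is an algorithm that avoids this barrier by simulating its own future switches. It finds an $\epsilon$-stable policy with quasi-polynomially many calls, independent of the number of states.

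## 1 Introduction

When a game is too large to search, a designer can often still supply a set of reasonable scripts and a simulator. Policy switching uses the simulator to decide, at each step, which script should be in control. In this work we ask whether an agent facing an adversary can be sure that it has left no useful switch unmade.

In MDPs, Chang, Givan, and Chong (2004) showed that greedy switching is at least as good as every script from every state. Thus an observer can never gain by stopping the agent and committing to a script. Hussing et al. (2024) give an efficient way to learn such a policy.

For Markov games, Chang (2006) and Sailer, Buro, and Lanctot (2007) studied switching to the current minimax script. King, Fern, and Hostetler (2013) showed that this can be far worse than not switching, and proposed *monotone* switching, with the best fixed script as the benchmark. Safe subgame solving (Burch, Johanson, and Bowling 2014; Brown, Sandholm, and Amos 2018) also compares with a strategy fixed in advance. To our knowledge, it has not been asked whether the stronger MDP property, which compares a policy with interruptions of *itself*, can be obtained for worst-case cost.

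An optimal switching policy has this property, but finding one takes exponentially many calls in the horizon $H$ even for $m=1$, since one good leaf can be hidden in a binary tree. One could instead apply profitable interruptions until none gains $\epsilon$. This can take $1/\epsilon$ rounds, each of which simulates the result of the previous round, so its cost bound is exponential in $1/\epsilon$. Nesting of this depth also appears in the optimal stopping algorithm of Chen and Goldberg (2018).

We first show that greedy switching with a suitable prior is stable, and that the approximate version tolerates inaccurate cost estimates. Next, we show that tuning any rule based on cost matrices is as hard as finding a Nash equilibrium of a many-player game. Finally, we reduce the nesting depth to $O(\log^2(1/\epsilon))$. On the games where matrix rules need $2^{\Omega(m)}$ calls, the resulting algorithm uses $2^{O(\log^3 m)}$.

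## 2 Stable Policy Switching

We consider a finite two-player zero-sum Markov game with a fixed initial state $s_0$. Play visits $s_0,\dots,s_H$, each state records its time, and the only cost is $c(s_H)\in[0,1]$. The minimizer has policies $\Pi=\{\pi_1,\dots,\pi_n\}$ and the maximizer has policies $\Phi=\{\phi_1,\dots,\phi_m\}$. Let $P_{ij}(s'|s)$ be the transition probability when $\pi_i$ meets $\phi_j$. The *cost matrix* $C(s)$ has as entry $C_{ij}(s)$ the expected cost of following this pair from $s$ to the end. Write $\mathrm{MMC}(s)=\min_i\max_j C_{ij}(s)$.

A *switching policy* $\sigma$ selects an index $i_t$ at each time $t$, using the history and private randomness. The maximizer follows one unannounced member of $\Phi$. Let $x_j(\sigma)$ be the expected cost against $\phi_j$, and let

$$W(\sigma)=\max_j x_j(\sigma).$$

A *simulator call* samples from $P_{ij}(\cdot|s)$ for a chosen $(s,i,j)$ and reports the cost if the game ends. We assume that the agent can maintain the likelihood vector

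$$\ell_t(j)\propto\prod_{u<t}P_{i_uj}(s_{u+1}|s_u),$$

normalized to sum to one. If states record the maximizer's last action, this requires only the action probabilities of the scripts in $\Phi$.

Let $\mathcal F_t$ consist of the states up to $s_t$ and the randomness that $\sigma$ has used up to its choice of $i_t$. A *takeover* of $\sigma$ follows $\sigma$ before a stopping time $\tau\le H$ and a script $\pi_I$ from $\tau$ onward. The decision to stop at $t$, and the index $I$, may depend on $\mathcal F_t$ and on extra independent coins. Choosing $\tau=H$ leaves $\sigma$ unchanged.

**Definition 2.1.** *A switching policy $\sigma$ is $\epsilon$-stable if $W(\sigma)\le W(\sigma')+\epsilon$ for every takeover $\sigma'$ of $\sigma$.*

Taking $\tau=0$ gives the usual guarantee $W(\sigma)\le\mathrm{MMC}(s_0)+\epsilon$. Stability also has a dual form. A *prior* is a probability vector indexed by $\Phi$.

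**Lemma 2.2.** *A policy $\sigma$ is $\epsilon$-stable if and only if some prior $q$ satisfies $q\cdot x(\sigma')\ge W(\sigma)-\epsilon$ for all takeovers $\sigma'$.*

*Proof.* Takeovers can be mixed using their coins, so their cost vectors form a bounded convex set. The minimax theorem, applied to its closure, gives $\inf_{\sigma'}W(\sigma')=\max_q\inf_{\sigma'}q\cdot x(\sigma')$. □

Minimax and monotone switching are not stable. The first always plays a minimax row of $C(s_t)$. The second starts the same way, but changes its choice only when $\mathrm{MMC}(s_t)$ falls below all its earlier values. Consider two games in which $\pi_2$ at $s_0$ leads to cost 1. In game A, $\pi_1$ leads to state $v_j$ when the opponent is $\phi_j$. In game B it does so with probability $1/2$, and otherwise leads to cost 1. The matrices at $v_1$ are as follows, and those at $v_2$ have their columns exchanged.

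| $C(v_1)$, game A | $\phi_1$ | $\phi_2$ |
|---|---|---|
| $\pi_1$ | 0.9 | 0.9 |
| $\pi_2$ | 0 | 1 |

| $C(v_1)$, game B | $\phi_1$ | $\phi_2$ |
|---|---|---|
| $\pi_1$ | 0 | 1 |
| $\pi_2$ | 0.4 | 0.4 |

In game A both rules keep $\pi_1$ and pay $0.9$, while a takeover by $\pi_2$ at time 1 pays 0. In game B, which adapts the example of King, Fern, and Hostetler (2013), $\mathrm{MMC}(s_0)=0.5$. Monotone switching moves to $\pi_2$ at $v_j$ because $0.4<0.5$, and so pays $0.7$ in expectation. Thus their Theorem 3.1, which gives $W\le\mathrm{MMC}(s_0)$ for exact costs, needs an additional hypothesis such as determinism. A promise that averages over chance outcomes cannot be used as a budget on each outcome.

## 3 Policy Switching with a Prior

Fix a prior $q$ of full support, and suppose that the opponent is drawn from $q$. Its posterior given $\mathcal F_t$ is $\mu_t(j)\propto q_j\ell_t(j)$. Define

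$$V_t(i)=\sum_j\mu_t(j)\,C_{ij}(s_t).$$

Let $\hat C$ be a fixed *$\delta$-accurate* cost function, meaning that all its entries are within $\delta$ of those of $C$, and define $\hat V_t$ from $\hat C$ in the same way. The policy $\sigma_q$ starts with a minimizer of $\hat V_0$. At time $t$ it moves to a minimizer of $\hat V_t$ if this improves on $\hat V_t(i_{t-1})$ by more than $2\delta$. Ties among minimizers go to the least index. The next lemma is the argument of Chang, Givan, and Chong (2004) with a switching margin.

**Lemma 3.1.** *Every takeover $\sigma'$ of $\sigma_q$ satisfies $q\cdot x(\sigma_q)\le q\cdot x(\sigma')+4\delta$. If $\tau=0$, then $4\delta$ can be replaced by $2\delta$.*

*Proof.* Let $Y_t=V_t(i_t)$ for $t<H$, and $Y_H=c(s_H)$. By the definition of $C$, we have $E[V_{t+1}(i_t)\mid\mathcal F_t]=Y_t$. The margin ensures that a switch lowers the true value $V$, so $Y$ is a supermartingale. Also $Y_t\le\min_iV_t(i)+4\delta$, with $2\delta$ at $t=0$. Hence

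$$q\cdot x(\sigma_q)=E[Y_H]\le E[Y_\tau]\le E[V_\tau(I)]+4\delta=q\cdot x(\sigma')+4\delta,$$

and likewise for $\tau=0$. □

It remains to choose the prior. For a Bayes-optimal planner, cost is concave in the prior, and one can seek a least favorable prior by maximization (Buening et al. 2023). For greedy switching the cost need not even be continuous. We instead use the fixed-point argument that yields equilibrium prices in a market (Debreu 1959).

**Theorem 3.2.** *For every game and $\epsilon>0$, there is a prior $q^*$ and a lottery $\sigma$ over at most $m+1$ policies $\sigma_q$, all with $\|q-q^*\|_1<\epsilon$, such that $\sigma$ is $(4\delta+\epsilon)$-stable and*

$$W(\sigma)\le\mathrm{MMC}(s_0)+2\delta+\epsilon.$$

*Moreover, there is a prior $q^*$ and a $0$-stable policy that always selects a minimizer of $\sum_jq^*_j\ell_t(j)C_{ij}(s_t)$.*

*Proof.* Let $Q$ be a finite set of full-support priors whose open $\ell_1$-balls of radius $\epsilon$ cover the simplex. For a prior $p$, give each $q\in Q$ a weight $w_q(p)$ proportional to $\max(0,\epsilon-\|p-q\|_1)$, with the weights summing to one. Then $f(p)=\sum_qw_q(p)\,x(\sigma_q)$ is continuous.

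By Brouwer's theorem, some $q^*$ equals the Euclidean projection of $q^*+f(q^*)$ onto the simplex. This means that $(p-q^*)\cdot f(q^*)\le0$ for every prior $p$. By Carathéodory's theorem, $f(q^*)=x(\sigma)$ for a lottery $\sigma$ of the stated form. Therefore $W(\sigma)=q^*\cdot x(\sigma)$.

Conditional on the draw $q$, a takeover $\sigma'$ of $\sigma$ is a takeover $\sigma'_q$ of $\sigma_q$. Since $x(\sigma_q)-x(\sigma'_q)\in[-1,1]^m$, Lemma 3.1 gives

$$q^*\cdot\big(x(\sigma_q)-x(\sigma'_q)\big)\le4\delta+\epsilon.$$

Averaging over the draw yields $W(\sigma)\le W(\sigma')+4\delta+\epsilon$. Applying the same argument to a takeover at time 0 by the minimax script gives the displayed bound.

For the last claim, take $\delta=0$ and let $\epsilon\to0$. There are finitely many deterministic switching policies, so along a subsequence both $q^*$ and the lottery converge. A policy with positive limiting weight is greedy for priors tending to the limiting $q^*$, and hence for that prior. A takeover of the limiting lottery specifies a takeover of each component. Applying these to the approximating lotteries and taking limits proves $0$-stability. □

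We can take $|Q|=O(1/\epsilon)^m$. If $f$ is built from estimates of $x(\sigma_q)$ that are accurate to $\epsilon$ in each coordinate, then $W(\sigma)\le q^*\cdot x(\sigma)+2\epsilon$, and the bounds worsen by only $2\epsilon$. Thus for fixed $m$, polynomially many trial games suffice to find the lottery.

## 4 The Cost of Tuning a Matrix Rule

We now show that exponential dependence on $m$ is unavoidable for a broad class of policies. A *matrix rule* is a switching policy whose choice at time $t$ depends only on its coins, its earlier choices, and the pairs $(C(s_u),\ell_u)$ for $u\le t$. With exact costs, minimax switching, monotone switching, and the lotteries over $\sigma_q$ are all matrix rules. A *tuning algorithm* makes simulator calls and exact queries of $C(s)$ at any states it likes, and then outputs a matrix rule.

We reduce from $k$-player games with payoffs $u_i:\{0,1\}^k\to[0,1]$. Let $D_i(a)=u_i(1,a_{-i})-u_i(0,a_{-i})$. For $p\in[0,1]^k$, let $D_i(p)$ be its mean when the actions are independent with means $p$. The profile $p$ is an *$\alpha$-well-supported equilibrium* if $p_i>0$ implies $D_i(p)\ge-\alpha$, and $p_i<1$ implies $D_i(p)\le\alpha$. A payoff query returns all payoffs at one pure profile.

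**Theorem 4.1** (Babichenko 2014)**.** *There is a constant $\alpha\in(0,1)$ such that any randomized algorithm that finds an $\alpha$-well-supported equilibrium of every such game with probability at least $2/3$ needs $2^{\Omega(k)}$ payoff queries.*

**Theorem 4.2.** *For some $\epsilon=\Theta(m^{-8})$, any tuning algorithm that outputs an $\epsilon$-stable matrix rule with probability at least $2/3$ in every game with $n=2$ and $H=2m+1$ needs $2^{\Omega(m)}$ calls and queries.*

The idea is that a matrix rule cannot tell whether the present chance to switch is its last. It must therefore be nearly greedy for the prior of Lemma 2.2. The game reads this prior from the rule's choices and treats it as a mixed strategy profile.

*Proof.* Let $k=m-1$ and number the opponents $0,\dots,k$. Set

$$R=2k+1,\quad \eta=\frac1{\lceil 8mR/\alpha\rceil},\quad\beta=R\eta,\quad\kappa=\frac{\eta}{160k},\quad\epsilon=\frac{\kappa\eta^2}{R}.$$

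Then $\epsilon=\Theta(m^{-8})$ and $\beta\le\alpha/(8m)\le1/16$.

**The game.** The scripts $\pi_1,\pi_2$ always play actions 1 and 2, respectively. The minimizer holds a vector $y$, initially $\frac34\mathbf 1$. In the first step, chance draws $L$ uniformly from $\{1,\dots,R\}$ and $\theta_1,\dots,\theta_k$ uniformly from $\{\eta/2,3\eta/2,\dots,1-\eta/2\}$, all independently. The state records these draws and all actions.

There follow $R$ rounds. In round $t$ the minimizer *declines* an offer $d_t$ by repeating its previous action, or *accepts* it by changing action, in which case $y$ becomes $y+d_t$. For $t>L$ the offer is zero. For $t\le L$ the offers are

$$d_i=\kappa(\theta_i\mathbf 1-4k\,e_i),\qquad d_{k+i}=\kappa(2\cdot\mathbf 1-4k\,e_i),\qquad d_R=\tfrac1{10}(z-2\cdot\mathbf 1),$$

where $1\le i\le k$ and $e_i$ is a unit vector. Here $z_0=0$ and $z_i=D_i(a)-2b_i$, where $a_i$ and $b_i$ indicate acceptance in rounds $i$ and $k+i$.

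All opponents act identically until a final step, in which $\phi_j$ plays action $j$ and the cost is $y_j$. The first $2k$ offers together move each coordinate by at most $8k\kappa\le1/4$, and the entries of $d_R$ lie in $[-1/2,-1/10]$. So all costs lie in $[0,1]$.

Both rows of $C(s_0)$ equal $\frac34\mathbf 1$. In round $t$ the rows are $y$ and $y+d_t$, and the likelihoods are uniform. Any call or query can be answered with at most $k+1$ payoff queries.

**A stable rule is nearly greedy.** Let $\sigma$ be an $\epsilon$-stable matrix rule, let $x=x(\sigma)$, and take $q$ from Lemma 2.2. Put $r_i=4kq_i$, so that

$$q\cdot d_i=\kappa(\theta_i-r_i),\qquad q\cdot d_{k+i}=\kappa(2-r_i).$$

A *mistake* is accepting when $q\cdot d_t>0$ or declining when $q\cdot d_t<0$. Let $Z_t=|q\cdot d_t|$ if round $t$ is a mistake, and $Z_t=0$ otherwise. Write $E^*$ and $P^*$ for expectation and probability given $L=R$.

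Consider the takeover in round $L$ by the script whose row is cheaper under $q$. Through round $t$, the rule's observations have the same law given $L=t$ as given $L=R$. The takeover therefore lowers $q\cdot x$ by $\frac1R\sum_tE^*[Z_t]$. This is at most $\epsilon$, because $q\cdot x\le W(\sigma)$. Markov's inequality gives

$$P^*(\text{some }Z_t\ge\kappa\eta)\le\eta.$$

Also $P^*(|\theta_i-r_i|<\eta)\le2\eta$ for each $i$. Hence, with $P^*$-probability at least $1-\beta$, all of the following hold:

- the last offer is accepted;
- $a_i=\mathbb 1[\theta_i<r_i]$ for every $i$;
- $b_i=1$ whenever $r_i\ge3$, and $b_i=0$ whenever $r_i\le1$.

Let $p_i=P(\theta_i<r_i)$, $\bar b_i=E^*[b_i]$, and $X_j=10R(x_j-x_0)$. The first $2k$ offers contribute at most $160Rk\kappa=\beta$ to $X_i$ in absolute value. The last contributes $E^*[\chi z_i]$, where $\chi$ indicates its acceptance. On the event above, $\chi z_i$ equals $D_i\big((\mathbb 1[\theta_h<r_h])_h\big)-2b_i$, and both quantities always lie in $[-3,1]$. Therefore

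$$|X_i-(D_i(p)-2\bar b_i)|\le5\beta.\tag{1}$$

**The prior encodes an equilibrium.** The trivial takeover gives $q\cdot x\ge W(\sigma)-\epsilon$. With $X_{\max}=\max_jX_j\ge X_0=0$, this says that

$$\sum_jq_j(X_{\max}-X_j)\le10R\epsilon=\frac{\eta^3}{16k}.$$

Consequently,

$$q_j\ge\beta/(4k)\quad\Longrightarrow\quad X_j\ge X_{\max}-\beta\ge-\beta.\tag{2}$$

If $r_i\ge3$, then $\bar b_i\ge1-\beta$, and (1) gives $X_i\le-1+7\beta<-\beta$, contradicting (2). So every $r_i<3$ and $q_0>1/4$. Now (2) with $j=0$ gives $X_{\max}\le\beta$. Using (1), (2), and the bound $\bar b_i\le\beta$ for $r_i\le1$, we obtain

$$r_i\ge\beta\ \Longrightarrow\ D_i(p)\ge-6\beta,\qquad r_i\le1\ \Longrightarrow\ D_i(p)\le8\beta.\tag{3}$$

**Reading off the equilibrium.** Nothing that the rule sees before round $R$ depends on $u$. Thus $\bar a_i=E^*[a_i]$ is determined by the rule without further payoff queries, and $|\bar a_i-p_i|\le\beta$. Set $\hat p_i=0$ if $\bar a_i\le3\beta$, set $\hat p_i=1$ if $\bar a_i\ge1-\beta$, and set $\hat p_i=\bar a_i$ otherwise.

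If $\hat p_i>0$, then $2\beta<p_i\le r_i+\eta/2$, so $r_i\ge\beta$. If $\hat p_i<1$, then $p_i<1$, so $r_i\le1$. Finally, $\|\hat p-p\|_\infty\le4\beta$ implies $|D_i(\hat p)-D_i(p)|\le8k\beta$. By (3), $\hat p$ is a well-supported equilibrium with error at most $8m\beta\le\alpha$. Theorem 4.1 completes the proof. □

## 5 Nested Policy Switching

The lower bound exploits a rule's ignorance of its own later switches. We now let the agent simulate them, as in nested rollouts (Yan et al. 2004). The difficulty is to keep the nesting shallow. Our main observation is that a sequence of takeovers is itself a single takeover by a more elaborate script, and that this script does not refer to the policy being interrupted. This allows a recursion, in the spirit of boosting (Schapire 1990), that doubles the gain of a takeover at each level.

Fix $\epsilon\le1/2$. Let $\lambda=O(\log(1/\epsilon))$ be the least positive integer with $48\lambda2^{-\lambda}\le\epsilon$, and set

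$$g_0=2^{1-\lambda},\qquad\nu=\frac{g_0}{64\lambda},\qquad b=16\lambda.$$

**Programs.** A *position* is a pair $(s,\ell)$ of a state and a likelihood vector. A *program* is a word $\pi T_1\cdots T_r$, with $r\ge0$, consisting of a script followed by triggers. A *trigger* $T=(q,\theta,\mathcal L)$ consists of a full-support prior, a level $\theta\in\{2^{-1},\dots,2^{-\lambda}\}$, and a *library* $\mathcal L$. A library is a nonempty set of at most $nb^\lambda$ previously constructed programs.

To *run* a program from a position, play its leading script for one step, *review* the word at the new position if the game is not over, and repeat. When a program plays the whole game, it is also reviewed at $s_0$.

A review examines, from left to right, the triggers present when it begins. When $T=(q,\theta,\mathcal L)$ is examined, the word has the form $uTv$. We estimate the costs of running $u$, and of running each $B\in\mathcal L$, from the current position. Each estimate averages $N$ fresh simulated runs against opponents drawn from the posterior of $q$. If the best $B$ has an estimate at least $3\theta/4$ below that of $u$, then $T$ *fires* and the word becomes $Bv$. The triggers of $B$ are first examined at the next review.

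A trigger looks only to its left. So in a run of $wT$, the part to the left of $T$ evolves exactly as a run of $w$ until $T$ fires. Sampling noise is part of the definition of a program, and each simulated run is an unbiased sample of that program's cost. By Hoeffding's inequality, we can choose

$$N=O\big(4^\lambda\log(Hnb^\lambda/\nu)\big)$$

so that, with probability at least $1-\nu$, all of the at most $H(1+nb^\lambda)$ estimates made by one trigger along one game are accurate to $2^{-\lambda}/8$.

Let $\sigma$ be a lottery over programs and $\mathfrak L$ a finite family of libraries. An *$\mathfrak L$-takeover* first chooses $\mathcal L\in\mathfrak L$ by an independent coin. It then acts as a takeover that runs a member of $\mathcal L$ in place of a script. Define

$$\mathrm{gap}(\sigma,\mathfrak L)=W(\sigma)-\inf_{\sigma'}W(\sigma'),$$

where $\sigma'$ ranges over $\mathfrak L$-takeovers. Thus $\epsilon$-stability means $\mathrm{gap}(\sigma,\{\Pi\})\le\epsilon$. For a lottery $\mathbf T$ over triggers, $\sigma\mathbf T$ denotes $\sigma$ with an independent draw from $\mathbf T$ appended.

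**Adding One Trigger.** The procedure $\mathrm{Extend}(\sigma,\mathfrak L)$ runs multiplicative weights (Freund and Schapire 1999) over the opponents for $M=O(\nu^{-2}\log 2m)$ rounds. In round $r$, given the full-support weights $q_r$, it estimates $x(\sigma T)$ for each of the $\lambda|\mathfrak L|$ triggers $T=(q_r,\theta,\mathcal L)$ with $\mathcal L\in\mathfrak L$. It selects the trigger whose estimate has the smallest inner product with $q_r$, and updates the weights with that estimate $\hat x_r$. We choose $M$ so that the standard regret bound gives

$$\max_j\frac1M\sum_r\hat x_r(j)\le\frac1M\sum_rq_r\cdot\hat x_r+\nu.\tag{4}$$

The output $\mathbf T$ is uniform over the selected triggers. Until the proof of Theorem 5.3, we assume that every estimate of a cost vector $x(\cdot)$ is accurate to $\nu$ in each coordinate.

**Lemma 5.1.** *If $\mathrm{gap}(\sigma,\mathfrak L)\ge g\ge g_0$, then $W(\sigma\mathbf T)\le W(\sigma)-g/(8\lambda)$.*

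*Proof.* We compare a threshold rule with the best stopping time in hindsight, as in prophet inequalities (Samuel-Cahn 1984). Fix a full-support prior $q$ and let $\xi=W(\sigma)-q\cdot x(\sigma)\ge0$. Play $\sigma$ against an opponent drawn from $q$. Let $w_t$ be the word after the review at time $t$, and let $V_t(w)$ be the posterior expected cost of running $w$ from that position. Then $V_t(w_t)=E[c(s_H)\mid\mathcal F_t]$.

For a library $\mathcal L$, put

$$A=\max\Big(0,\ \max_{t<H}\max_{B\in\mathcal L}\big(V_t(w_t)-V_t(B)\big)\Big).$$

A takeover using $\mathcal L$ lowers the expected cost under $q$ by at most $E[A]$. Since $q\cdot x(\sigma')\le W(\sigma')$, the hypothesis implies that some $\mathcal L\in\mathfrak L$ has $E[A]\ge g-\xi$. As $A\in[0,1]$, we have

$$A\le g_0/2+\sum_\theta\theta\,\mathbb 1[A\ge\theta].$$

So some level $\theta$ satisfies $\theta P(A\ge\theta)\ge(g/2-\xi)/\lambda$.

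Let $T=(q,\theta,\mathcal L)$, and generate its estimates at every review along the play of $\sigma$. Let $G=V_\tau(w_\tau)-V_\tau(B)$ if they first call for firing at time $\tau$ with choice $B$, and let $G=0$ if they never do. Then $q\cdot x(\sigma T)=q\cdot x(\sigma)-E[G]$.

When these estimates are accurate to $\theta/8$, the trigger fires if $A\ge\theta$, and any firing has $G\ge\theta/2$. Accuracy fails with probability at most $\nu$, and always $G\ge-1$. Hence $E[G]\ge\frac\theta2P(A\ge\theta)-2\nu$, and

$$q\cdot x(\sigma T)\le W(\sigma)-\xi-\frac{g/2-\xi}{2\lambda}+2\nu\le W(\sigma)-\frac g{4\lambda}+2\nu.$$

It follows that $q_r\cdot\hat x_r\le W(\sigma)-g/(4\lambda)+3\nu$ in every round. By (4) and the accuracy of the $\hat x_r$, we get $W(\sigma\mathbf T)\le W(\sigma)-g/(4\lambda)+5\nu$. Finally, $5\nu\le g/(8\lambda)$. □

**Doubling the Gap.** The procedure $\mathrm{Find}_d(\sigma)$ either halts the entire algorithm with an output or returns a family of libraries. The algorithm is the call $\mathrm{Find}_\lambda(\pi_1)$.

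$\mathrm{Find}_0(\sigma)$ computes $\mathbf T=\mathrm{Extend}(\sigma,\{\Pi\})$ and estimates $W(\sigma)-W(\sigma\mathbf T)$ from estimates of the two cost vectors. If the result is below $2g_0$, it halts with output $\sigma$. Otherwise it returns $\{\Pi\}$.

$\mathrm{Find}_{d+1}(\sigma)$ sets $\sigma_0=\sigma$ and computes, for $i=1,\dots,b$,

$$\mathfrak L_i=\mathrm{Find}_d(\sigma_{i-1}),\qquad\mathbf T_i=\mathrm{Extend}(\sigma_{i-1},\mathfrak L_i),\qquad\sigma_i=\sigma_{i-1}\mathbf T_i.$$

It returns the family of all libraries

$$\mathcal L(T_1,\dots,T_b)=\{B\,T_{i+1}\cdots T_b:\ 1\le i\le b,\ B\text{ in the library of }T_i\},$$

where each $T_i$ ranges over the support of $\mathbf T_i$. By induction, libraries returned by $\mathrm{Find}_d$ have at most $nb^d$ members, as required. The caller discards $\sigma_b$ and appends just one trigger to $\sigma$.

**Lemma 5.2.** *For $d\le\lambda$, $\mathrm{Find}_d(\sigma)$ either halts with an $\epsilon$-stable output or returns $\mathfrak L$ with $\mathrm{gap}(\sigma,\mathfrak L)\ge2^dg_0$.*

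*Proof.* We use induction on $d$. In the base case, the improvement $W(\sigma)-W(\sigma\mathbf T)$ is estimated to within $2\nu\le g_0$. If the procedure halts, the improvement is below $3g_0$, so Lemma 5.1 gives $\mathrm{gap}(\sigma,\{\Pi\})<24\lambda g_0\le\epsilon$. Otherwise the improvement is at least $g_0$. Since $\sigma\mathbf T$ is a $\{\Pi\}$-takeover of $\sigma$, the gap is then at least $g_0$.

For the inductive step, we may suppose that none of the $b$ recursive calls halts. By the inductive hypothesis and Lemma 5.1,

$$W(\sigma_b)\le W(\sigma)-b\cdot\frac{2^dg_0}{8\lambda}=W(\sigma)-2^{d+1}g_0.$$

It remains to show that $\sigma_b$ is an $\mathfrak L$-takeover of $\sigma$ for the returned family. Condition on $T_1,\dots,T_b$, which are drawn independently of $\sigma$ and of the game. Let $\tau$ be the time of the first review at which any of them fires, or $H$ if none does. Before $\tau$, the moves are those of $\sigma$.

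If $T_i$ is the last of them to fire during that review, and it chooses $B$, then the review ends with the word $BT_{i+1}\cdots T_b$. This word belongs to $\mathcal L(T_1,\dots,T_b)$, and the rest of the game is exactly a run of it. Both $\tau$ and the word are determined by the play of $\sigma$ so far and by independent simulation randomness. So $\sigma_b$ is a takeover of the required kind. □

We can now state the main algorithmic result.

**Theorem 5.3.** *For any game and $\epsilon,\rho\in(0,1/2]$, the algorithm outputs an $\epsilon$-stable policy with probability at least $1-\rho$, using*

$$m\,\Big(\frac{nH\log 2m}{\epsilon}\Big)^{O(\log^2(1/\epsilon))}\log\frac1\rho$$

*simulator calls. Playing one game with the output uses $(nH/\epsilon)^{O(\log^2(1/\epsilon))}$ calls.*

*Proof.* A gap is at most 1, while $2^\lambda g_0=2$. So if all cost vector estimates are accurate, Lemma 5.2 shows that $\mathrm{Find}_\lambda(\pi_1)$ halts with an $\epsilon$-stable output.

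To bound the cost of a program, let $\Lambda=HN+1=(nH/\epsilon)^{O(1)}$. Define $K(\pi)=H$ and, for a trigger $T$ with library $\mathcal L$,

$$K(wT)=\Lambda\Big(K(w)+\sum_{B\in\mathcal L}K(B)\Big).$$

A firing never increases $K$, since $K(Bv)\le K(uTv)$. We claim that a run of $w$, or a whole game played by $w$, uses at most $K(w)$ calls. This follows by induction on $K$. A run of $wT$ consists of part of a run of $w$, at most one run of a library member, and at most $H$ examinations of $T$. Each examination makes $N$ runs of each library member and $N$ runs of a word $u$ with $K(u)\le K(w)$.

Let $K_d$ be the largest value of $K$ in any library returned by $\mathrm{Find}_d$. The members of a library returned by $\mathrm{Find}_{d+1}(\sigma)$ are built only from libraries at level $d$, and do not contain $\sigma$. Hence $K_0=H$ and

$$K_{d+1}\le\Lambda^b(1+nb^{\lambda+1})K_d.$$

This gives $K_d\le(nH/\epsilon)^{O(\lambda^2)}$ for all $d\le\lambda$. Every program whose cost vector is estimated, including those in the output, is $\pi_1$ followed by at most $b\lambda+1$ triggers with such libraries. It therefore has $K\le(nH/\epsilon)^{O(\lambda^2)}$, which proves the bound for play.

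There are at most $3b^\lambda$ calls to Extend, and each family contains at most $M^b$ libraries. The number of cost vectors estimated is thus at most

$$J=3b^\lambda(\lambda M^{b+1}+2)=\big(\log(2m)/\epsilon\big)^{O(\lambda)}.$$

For each vector, play $O(\nu^{-2}\log(mJ/\rho))$ fresh games against each opponent. By Hoeffding's inequality and a union bound, all estimates are accurate to $\nu$ with probability at least $1-\rho$. Multiplying the number of games by the bound on $K$ completes the proof. □

## 6 Summary and Future Work

The guarantee of policy switching in MDPs, that no later commitment to a script does better, extends to worst-case cost in Markov games. Greedy switching achieves it with the right prior. Finding that prior, or any other stable rule based on cost matrices, takes exponentially many simulator calls in the number of opponents. An agent that simulates its own switching needs only quasi-polynomially many.

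These are complexity results, and we have not evaluated the algorithms experimentally. The constants in the nested algorithm are large, so tuning a prior is the more plausible method when there are few opponents. We do not know whether an unrestricted stable policy can be found and played with polynomially many calls. Our results also assume an opponent that stays with one script, and Theorem 5.3, unlike Theorem 3.2, assumes an exact simulator. It would be useful to relax both assumptions.
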